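\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\wsup}{WSup}
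\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator{\wmax}{WMax}
\allowdisplaybreaks

\begin{document}

\title{Domination Sets Admitting Lagrange and Fenchel-Lagrange Duality for Convex Vector Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subject of this paper is the convex vector problem
\[
({\rm VP})\qquad \winf_D\{F(x): x\in C,\; G(x)\in -S\}
\]
in locally convex spaces. The objective space $Y$ is ordered by a closed convex cone $K$ with nonempty interior, and outcomes are compared by means of an open set $D$ with $D+K\subset D$, which need be neither convex nor a cone. We determine all $D$ for which the representations of epigraphs of conjugate mappings, the stable vector Farkas lemmas, and stable strong duality with positive operator multipliers hold for every convex problem satisfying the usual Slater and continuity conditions. The answer is the same for the Lagrange dual and for both Fenchel-Lagrange duals. It is a lattice condition on the maximal convex subsets of $Y\setminus(-D)$. When $\dim Y=m<\infty$, it holds if and only if $D$ is a union of at most $m$ convex domination sets that satisfy an explicit compatibility condition. For $K=\RR^m_+$, the only permutation invariant sets that qualify are the convex ones and the sets $\{\max_j y_j>\gamma\}$, and a rule given by coalitions of objectives qualifies exactly when its minimal coalitions are the branches of a rooted forest. We also measure the failure of Lagrange duality for rules that count objectives. Under $p$ convex inequality constraints with a Slater point, if no feasible point beats a target in more than $q$ of the $m$ objectives, then for some nonnegative multiplier matrix the Lagrangian beats it nowhere on $C$ in more than $4(p+1)(qm^p)^{1/(p+1)}$ objectives. This is optimal up to a factor depending only on $p$.
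\end{abstract}

\noindent{\bf AMS classification:} 49N15; 90C25; 90C29; 90C46; 90C48; 46A40; 52A35

\smallskip
\noindent{\bf Keywords:} Domination sets; epigraphs of conjugate mappings; stable vector Farkas lemmas; Lagrange and Fenchel-Lagrange duality; order completeness; fractional Helly theorem.

\section{Introduction}

Let $X,Y,Z$ be real locally convex Hausdorff spaces, and let $K\subsetneq Y$ and $S\subset Z$ be closed convex cones with $\inte K\ne\emptyset$. Given proper mappings $F\colon X\to Y\cup\{+\infty_Y\}$, $G\colon X\to Z\cup\{+\infty_Z\}$ and a set $C\subset X$, we study
\[
({\rm VP})\qquad \winf_D\{F(x): x\in C,\; G(x)\in -S\}.
\]
Here an outcome $y$ counts as better than $y'$ when $y'-y$ lies in a prescribed \emph{domination set} $D$. The feasible set is $A:=C\cap G^{-1}(-S)$, and $A\cap\dom F$ is always supposed nonempty.

Convex problems of this kind have two classical duality theories with linear operators as dual variables. The first one takes $D=\inte K$ and deals with weak efficiency \cite{BGW09,DGLL19,DGLM17,HLRT,Tanino92,Thier91}. Within it, Dinh and Long \cite{DL21} introduced a sum of weak suprema, used it to represent $\epi(F+I_A)^*$, and obtained stable strong duality for a Lagrange dual $({\rm VD}_1)$ and two Fenchel-Lagrange duals $({\rm VD}_2)$, $({\rm VD}_3)$. They extended this to general perturbations in \cite{DL21b}. The second theory takes $D=Y\setminus(-K)$ and deals with ideal minima \cite{Zowe75}. It needs $Y$ to be an order complete vector lattice, and that requirement cannot be removed \cite{BS67,EN78,Ioffe81,To71}.

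These are two extreme ways of comparing outcomes. For $K=\RR^m_+$, the first asks that all objectives improve, and the second that at least one does. General domination sets have been studied since Yu \cite{Yu74} (see \cite{GW90,GJN12,Weidner16}), and many natural ones lie between the extremes. One may ask for a majority of the objectives, for a fixed number of them (compare \cite{Chan06}), or for all members of one of several coalitions. For convex $D$ the separation argument of the first theory still works; see \cite{ZYP13} for multiplier rules of this type. The converse theorems of the second theory concern the case where $Y\setminus(-D)$ is a convex cone. Work on nonconvex problems such as \cite{GM26} relaxes the assumptions on the data and keeps a convex ordering cone. We know of no earlier answer to the following question: \emph{for which domination sets does convex vector duality hold?}

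We answer this question. Throughout, duality is required to hold for all convex problems that satisfy the regularity conditions of \cite{DL21}; an individual problem may of course have no gap under other domination sets. The results are as follows.

\begin{itemize}
\item[(1)] In every space $(Y,K)$ as above, the three dual problems are exact for the same sets $D$. These are the sets for which each maximal convex subset of $Y\setminus(-D)$ has the form $\{y: Qy\ge c\}$, where $Q$ is a positive operator onto an order complete space $\CC(\Omega)$ and has a continuous positive right inverse (Theorems \ref{thm:general} and \ref{thm:duality}). Weak efficiency corresponds to a one-point $\Omega$. Ideal minimization, for a pointed cone with nonempty interior, corresponds to an invertible $Q$.

\item[(2)] If $\dim Y=m<\infty$, these sets can be listed. They are the unions of at most $m$ convex domination sets that satisfy condition (P) of Theorem \ref{thm:finite}. No finiteness or convexity of $D$ is assumed beforehand.

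\item[(3)] If $K=\RR^m_+$ and $D$ treats the objectives symmetrically, there is no third theory: duality holds only when $D$ is convex or is a translate of $Y\setminus(-K)$ (Corollary \ref{cor:sym}). Without symmetry there are others. Among rules given by coalitions, duality holds exactly for hierarchies described by rooted forests (Corollary \ref{cor:forest}).

\item[(4)] For rules that count improved objectives, we find the order of what is lost when $p$ inequality constraints are dualized. In the worst case a threshold $q$ turns into $(qm^p)^{1/(p+1)}$, up to a factor depending only on $p$ (Theorem \ref{thm:count}).
\end{itemize}

Section 2 carries conjugate mappings and their sum over to arbitrary domination sets. Section 3 introduces corners and decisive faces and states two basic lemmas, which are proved in the appendices. Section 4 characterizes the sets $D$ for which the epigraph representations are valid. Section 5 is devoted to exact and approximate vector Farkas lemmas, and Section 6 to the three dual problems and to concrete classes of domination sets.

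\section{Preliminaries, Notations and First Results}

We write $\LL(X,Y)$ for the continuous linear operators from $X$ to $Y$, $K^+$ for the positive dual cone of $K$, and $\LL_+(S,K):=\{T\in\LL(Z,Y): T(S)\subset K\}$. The mapping $I_C$ equals $0_Y$ on $C$ and $+\infty_Y$ elsewhere, and $T\circ G$ equals $+\infty_Y$ outside $\dom G$. An element $e\in\inte K$ is fixed once and for all.

\medskip
\emph{Upper Sets and Domination Sets.} A set $U\subset Y$ is an \emph{upper set} if $U+K\subset U$, and a \emph{lower set} if $-U$ is an upper set. An upper set satisfies $\cl U+\inte K\subset\inte U$. If it is closed and $\emptyset\ne U\ne Y$, then each line $y+\RR e$ meets it in a closed half-line, and the endpoint is the only point of that line in $\bd U$. Hence
\begin{equation}\label{eq:upper}
U=\bd U+K,\qquad \inte U=\bd U+\inte K .
\end{equation}

\begin{definition}
A \emph{domination set} is an open upper set $D$ with $\emptyset\ne D\ne Y$. We always put
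\[
O:=-D,\qquad E:=Y\setminus O .
\]
\end{definition}

Thus $O$ is an open lower set and $E$ is a closed upper set.

\medskip
\emph{Weak Suprema and Conjugate Mappings.} For $\emptyset\ne W\subset Y$, let $\wsup_D W:=\bd(W-D)$ if $W-D\ne Y$, and $\wsup_D W:=\{+\infty_Y\}$ otherwise. Let $\winf_D W:=-\wsup_D(-W)$. Applying \eqref{eq:upper} to $Y\setminus(W-D)$ gives, for $y\in Y$,
\begin{equation}\label{eq:wsup}
y\in\wsup_D W+K\iff y\notin W-D\iff y-W\subset E .
\end{equation}
The conjugate of a proper mapping $F$ and its epigraph are
\[
F^*(L):=\wsup_D\,(L-F)(\dom F),\qquad \epi F^*:=\{(L,y)\in\LL(X,Y)\times Y: y\in F^*(L)+K\}.
\]

\begin{proposition}
The formula $\wsup_D W\uplus\wsup_D W':=\wsup_D(W+W')$ defines a commutative and associative operation on weak suprema.
\end{proposition}

\begin{proof}
By \eqref{eq:wsup}, $\wsup_D W$ determines $W-D$. Since $W+W'-D=(W-D)+W'=W+(W'-D)$, the right-hand side is unchanged when $W$ or $W'$ is replaced by a set with the same weak supremum. The two laws are inherited from the Minkowski sum.
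\end{proof}

For $D=\inte K$ these notions are those of \cite{DL21,Tanino92}; see \cite[Proposition 2.1]{DL21}.

\medskip
\emph{Regularity Conditions.} The triple $(F;G,C)$ is \emph{convex} if $F$ is $K$-convex, $G$ is $S$-convex and $C$ is convex. We use the conditions of \cite{DL21}, in which continuity at a point includes finiteness near that point:
\begin{itemize}
\item[$(C_1)$] $G(x_1)\in-\inte S$ for some $x_1\in C\cap\dom F$;
\item[$(C_2)$] $F$ is continuous at some $x_2\in C\cap\dom G$;
\item[$(C_3)$] $G$ is continuous at some $x_3\in C$.
\end{itemize}
For $i\in\{1,2,3\}$, a convex triple satisfying $(C_1),\dots,(C_i)$ is called \emph{$i$-regular}. In statements about all $i$-regular triples, $Y$, $K$ and $D$ are fixed, while $X$, $Z$ and $S$ are arbitrary.

\medskip
\emph{Order Complete Lattices.} A vector lattice is \emph{order complete} if each nonempty subset that is bounded above has a supremum. For a nonempty compact Hausdorff space $\Omega$, let $\CC(\Omega)$ be the Banach lattice of continuous real functions, with unit $\one$. We need two classical facts.
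\begin{itemize}
\item[(T1)] (Hahn--Banach--Kantorovich; see \cite{AB85}.) A sublinear mapping from a vector space into an order complete vector lattice has a linear minorant.
\item[(T2)] (Kakutani--Krein; see \cite[Section 2.1]{MN91}.) A nonzero order complete vector lattice with an order unit is lattice isomorphic to some $\CC(\Omega)$, the unit being sent to $\one$.
\end{itemize}
By the \emph{linear Farkas lemma} we mean the usual criteria for a finite system of linear inequalities to be inconsistent, or to imply a further inequality \cite[Theorems 22.1 and 22.3]{Rock70}.

\section{Corners, Decisive Faces and Basic Lemmas}

\subsection{Corners and Admissible Domination Sets}

\begin{definition}\label{def:corner}
(a) A set $M\subset Y$ is a \emph{corner} if $M=\{y: Qy\ge c\}$, where $V=\CC(\Omega)$ is order complete, $c\in V$, $Q\in\LL_+(K,V_+)$, and $Q\circ J={\rm id}_V$ for some $J\in\LL_+(V_+,K)$.

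(b) A domination set $D$ is \emph{admissible} if for every nonempty convex set $H\subset E$ there is a corner $M$ with $H\subset M\subset E$.
\end{definition}

By Zorn's lemma, $D$ is admissible exactly when all maximal convex subsets of $E$ are corners. The corners with finite $\Omega$ are the sets
\begin{equation}\label{eq:corner}
M=\{y: w_j(y)\ge c_j,\ j=1,\dots,s\},\quad\text{where } w_j\in K^+,\ \ k_j\in K,\ \ w_j(k_{j'})=\delta_{jj'} .
\end{equation}
If $\dim Y<\infty$, every corner is of this form and $s\le\dim Y$. In any dimension, a half-space $\{w\ge\gamma\}$ with $w\in K^+\setminus\{0\}$ is a corner (take $k_1=e/w(e)$). So convex domination sets are admissible, by the separation theorem.

The next lemma is a form of the multiplier rule of the order complete theory \cite{Zowe75}. We prove it in order to have continuity at hand.

\begin{lemma}\label{lem:mult}
Let $V=\CC(\Omega)$ be order complete, let $Z'$ be a locally convex space, and let $R\subset V\times Z'$ be convex. Suppose that $u\ge0$ whenever $(u,0)\in R$, and that $\{u_0\}\times N\subset R$ for some $u_0\in V$ and some neighborhood $N$ of $0$. Then there is $\Lambda\in\LL(Z',V)$ with $u+\Lambda z\ge0$ for all $(u,z)\in R$.
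\end{lemma}

\begin{proof}
Let $R_z:=\{u: (tu,tz)\in R\text{ for some }t>0\}$. These sets are nonempty because $N$ is absorbing. They satisfy $R_{tz}=tR_z$ for $t>0$, $R_z+R_{z'}\subset R_{z+z'}$, and $R_0\subset V_+$. In particular $R_z+R_{-z}\subset V_+$, so $\pi(z):=\inf R_z$ exists, and $\pi$ is sublinear. By (T1) there is a linear $\Lambda$ with $-\Lambda\le\pi$. It is continuous, since $|\Lambda z|\le u_0$ on $N\cap(-N)$.
\end{proof}

\subsection{Decisive Faces}

In this subsection $\dim Y<\infty$. A \emph{face} of $K^+$ is a convex cone $B$ with $0\in B\subset K^+$ such that $u,u'\in K^+$ and $u+u'\in B$ imply $u,u'\in B$. It satisfies $B=K^+\cap\lin B$. Its annihilator in $Y$ is denoted by $B^\perp$. The smallest face containing $w\in K^+$ is
\[
B(w):=\{u\in K^+: tw-u\in K^+\text{ for some }t>0\},
\]
and therefore
\begin{equation}\label{eq:perp}
k\in K,\ w(k)=0\quad\Longrightarrow\quad k\in B(w)^\perp .
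\end{equation}

\begin{definition}
For a face $B$ of $K^+$, put $O_B:=\inte\{y\in Y: y+B^\perp\subset O\}$. The face is \emph{decisive} if $O_B\ne\emptyset$. The family of inclusion-minimal decisive faces is denoted by $\B$.
\end{definition}

Each $O_B$ is an open lower set contained in $O$, and $O_B+B^\perp=O_B$. The face $\{0\}$ is not decisive. Since $a+\varepsilon e-K$ is a neighborhood of $a$,
\begin{equation}\label{eq:OB}
a+\varepsilon e+B^\perp\subset O\ \text{ for some }\varepsilon>0\quad\Longrightarrow\quad a\in O_B .
\end{equation}
For $K=\RR^m_+$ we identify faces with subsets of $\{1,\dots,m\}$, so that $B(w)=\supp w$. A set of objectives is then decisive when large enough gains in these objectives outweigh all losses in the others.

\subsection{Basic Lemmas}

\begin{lemma}[Basic lemma 1]\label{lem:basic1}
Let $E$ be an upper set, not necessarily closed, with $\emptyset\ne E\ne Y$. Suppose that
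\begin{itemize}
\item[{\rm(LF)}] for every $1$-regular triple with $F\in\LL(X,Y)$, $G\in\LL(X,Z)$ and $F(A)\subset E$, there is $T\in\LL_+(S,K)$ such that $(F+T\circ G)(C)\subset E$.
\end{itemize}
Then every maximal convex subset of $E$ is a corner. If $\dim Y=m<\infty$, it is enough to assume {\rm(LF)} for $\dim X\le 2m$ and $(Z,S)=(\RR^p,\RR^p_+)$ with $p\le m$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

\begin{lemma}[Basic lemma 2]\label{lem:basic2}
Let $\dim Y=m<\infty$ and let $D$ be admissible. Then $\B=\{B_1,\dots,B_r\}$ with $1\le r\le m$, and
\begin{itemize}
\item[{\rm(i)}] the sets $O_{B_1},\dots,O_{B_r}$ are convex and their union is $O$;
\item[{\rm(ii)}] there are $u_l\in K^+$, $\gamma_l\in\RR$ and $\bar k_l\in K$, $l=1,\dots,r$, such that
\[
B(u_l)=B_l,\qquad O_{B_l}\subset\{u_l<\gamma_l\},\qquad u_l(\bar k_{l'})=\delta_{ll'} .
\]
\end{itemize}
\end{lemma}

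\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\section{Representations of the Epigraphs of Conjugate Mappings}

Let $D$ be a domination set. For $L,L',L''\in\LL(X,Y)$ and $T\in\LL_+(S,K)$, set
\begin{align*}
\Phi_1(L;T)&:=(F+I_C+T\circ G)^*(L),\\
\Phi_2(L;L',T)&:=F^*(L')\uplus(I_C+T\circ G)^*(L-L'),\\
\Phi_3(L;L',L'',T)&:=F^*(L')\uplus I_C^*(L'')\uplus(T\circ G)^*(L-L'-L'').
\end{align*}
We abbreviate the variables after the semicolon by $\tau$ and define
\[
\A_i:=\{(L,y)\in\LL(X,Y)\times Y: y\in\Phi_i(L;\tau)+K\text{ for some }\tau\},\qquad i=1,2,3 .
\]
For $D=\inte K$ these are the sets built from extended epigraphs in \cite{DL21}; see the proof of \cite[Lemma 6.1]{DL21}. Given $(L,y)\in\LL(X,Y)\times Y$, consider the following statements.
\begin{itemize}
\item[$(\alpha)$] $(F-L)(x)+y\in E$ for all $x\in A\cap\dom F$.
\item[$(\beta_1)$] There is $T\in\LL_+(S,K)$ such that $(F-L+T\circ G)(x)+y\in E$ for all $x\in C\cap\dom F\cap\dom G$.
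\item[$(\beta_2)$] There are $L'\in\LL(X,Y)$ and $T\in\LL_+(S,K)$ such that, for all $x\in\dom F$ and $x'\in C\cap\dom G$,
\[(F-L')(x)+(T\circ G-L+L')(x')+y\in E .\]
\item[$(\beta_3)$] There are $L',L''\in\LL(X,Y)$ and $T\in\LL_+(S,K)$ such that, for all $x\in\dom F$, $x'\in C$ and $x''\in\dom G$,
\[(F-L')(x)-L''(x')+(T\circ G-L+L'+L'')(x'')+y\in E .\]
\end{itemize}

\begin{lemma}\label{lem:member}
Statement $(\alpha)$ means $(L,y)\in\epi(F+I_A)^*$, and $(\beta_i)$ means $(L,y)\in\A_i$. Moreover, $\A_3\subset\A_2\subset\A_1\subset\epi(F+I_A)^*$.
\end{lemma}

\begin{proof}
The first assertion follows from \eqref{eq:wsup} and the definition of $\uplus$. Taking $x''=x'$ and then $x'=x$ gives $(\beta_3)\Rightarrow(\beta_2)\Rightarrow(\beta_1)$. Finally $(\beta_1)\Rightarrow(\alpha)$, because $T(G(x))\in-K$ on $A$ and $E$ is an upper set.
\end{proof}

\begin{theorem}[Representation of $\epi(F+I_A)^*$]\label{thm:general}
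Let $D$ be a domination set and let $i\in\{1,2,3\}$. The equality $\epi(F+I_A)^*=\A_i$ holds for all $i$-regular triples if and only if $D$ is admissible.
\end{theorem}

\begin{proof}
The triples in (LF) are $3$-regular. So if the equality holds for all $i$-regular triples, Lemma \ref{lem:member} with $(L,y)=(0,0)$ yields (LF), and $D$ is admissible by Basic lemma 1.

Now let $D$ be admissible, let $(F;G,C)$ be $i$-regular, and let $(L,y)$ satisfy $(\alpha)$. We have to prove $(\beta_i)$. The set $(F-L)(A\cap\dom F)+y+K$ is a nonempty convex subset of $E$. It therefore lies in a corner $M\subset E$, with data $V,Q,J,c$ as in Definition \ref{def:corner}. The mapping
\[
f(x):=Q\big((F-L)(x)+y\big)-c,\qquad x\in\dom F,
\]
is $V_+$-convex, and $f\ge0$ on $A\cap\dom F$.

$\bullet$ \emph{Step 1: $(\beta_1)$.} Let $R_1$ consist of the pairs $(u,z)\in V\times Z$ such that $u\ge f(x)$ and $z\in G(x)+S$ for some $x\in C\cap\dom F\cap\dom G$. This set is convex. If $z=0$, then $x$ is feasible and $u\ge0$. Also $R_1$ contains $\{f(x_1)\}\times(G(x_1)+S)$, and $G(x_1)+S$ is a neighborhood of $0$ by $(C_1)$. Lemma \ref{lem:mult} gives $\Lambda\in\LL(Z,V)$ with
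\[
f(x)+\Lambda G(x)+\Lambda s\ge0\qquad(x\in C\cap\dom F\cap\dom G,\ s\in S).
\]
As $S$ is a cone, $\Lambda(S)\subset V_+$. Hence $T:=J\Lambda$ belongs to $\LL_+(S,K)$, and $g:=\Lambda\circ G$ is $V_+$-convex on $\dom G$. Since $QT=\Lambda$, the vectors in $(\beta_1)$ lie in $M$.

$\bullet$ \emph{Step 2: $(\beta_2)$, when $i\ge2$.} Consider the convex set
\[
R_2:=\{(u,x-x'): u\ge f(x)+g(x'),\ x\in\dom F,\ x'\in C\cap\dom G\}.
\]
By Step 1 and $(C_2)$, Lemma \ref{lem:mult} applies with $u_0=f(x_2)+g(x_2)+\one$. We obtain $\Lambda'\in\LL(X,V)$ such that
\[
f(x)+g(x')+\Lambda'(x-x')\ge0\qquad(x\in\dom F,\ x'\in C\cap\dom G).
\]
With $L':=L-J\Lambda'$, this says that the vectors in $(\beta_2)$ lie in $M$.

$\bullet$ \emph{Step 3: $(\beta_3)$, when $i=3$.} Consider the convex set
\[
R_3:=\{(u,x''-x'): u\ge f(x)+\Lambda'(x-x')+g(x''),\ x\in\dom F,\ x'\in C,\ x''\in\dom G\}.
\]
By Step 2 and $(C_3)$, Lemma \ref{lem:mult} applies with $u_0=f(x_1)+\Lambda'(x_1-x_3)+g(x_3)+\one$. We obtain $\Lambda''\in\LL(X,V)$ such that
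\[
f(x)+\Lambda'(x-x')+g(x'')+\Lambda''(x''-x')\ge0\qquad(x\in\dom F,\ x'\in C,\ x''\in\dom G).
\]
Put $L'':=J(\Lambda'+\Lambda'')$. Then $-L+L'+L''=J\Lambda''$, and the vectors in $(\beta_3)$ lie in $M$.
\end{proof}

\begin{remark}
For $D=\inte K$, the sufficiency part is \cite[Theorem 4.1]{DL21}. For $D=Y\setminus(-K)$ we have $E=K$, and admissibility means that $K$ is itself a corner. If $K$ is pointed, this says that $Y$ is topologically and order isomorphic to an order complete $\CC(\Omega)$. That case is the counterpart, for cones with nonempty interior, of \cite{Zowe75} and of the converse results in \cite{BS67,EN78,Ioffe81,To71}.
\end{remark}

Admissibility refers to all convex subsets of the complement of $-D$. In finite dimensions it can be replaced by a description of $D$ itself.

\begin{theorem}[Structure of admissible sets]\label{thm:finite}
Let $\dim Y=m<\infty$. A domination set $D$ is admissible if and only if it is the union of finitely many convex domination sets $D_1,\dots,D_r$ with the following property.
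\begin{itemize}
\item[{\rm(P)}] If $w\in K^+\setminus\{0\}$, $\gamma\in\RR$, and the half-space $\{w>\gamma\}$ contains at least one $D_l$, then there is $k\in K$ with $w(k)>0$ such that $D_l+\RR k=D_l$ for every $D_l$ not contained in this half-space.
\end{itemize}
In that case the sets $-O_B$, $B\in\B$, form such a family, and there are at most $m$ of them.
\end{theorem}

\begin{proof}
In terms of $O_l:=-D_l$, property (P) is the same statement about half-spaces $\{w<\gamma\}$. We use it in this form.

$\bullet$ \emph{Sufficiency.} Let $H\subset E$ be nonempty and convex. Separating $H$ from the open convex lower set $O_l$, we find $w_l\in K^+\setminus\{0\}$ and $c_l\in\RR$ with $O_l\subset\{w_l<c_l\}$ and $H\subset\{w_l\ge c_l\}$. Choose a minimal set $I\subset\{1,\dots,r\}$ such that each of $O_1,\dots,O_r$ lies in $\{w_j<c_j\}$ for some $j\in I$. Then
\[
H\subset M:=\{y: w_j(y)\ge c_j,\ j\in I\}\subset E .
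\]
By minimality, for each $j\in I$ some $O_{l(j)}$ lies in $\{w_j<c_j\}$ and in none of the other half-spaces indexed by $I$. Hence (P) provides $k_j\in K$ with $w_j(k_j)=1$ and $O_{l(j')}+\RR k_j=O_{l(j')}$ for all $j'\in I\setminus\{j\}$. Since $w_{j'}$ is bounded above on $O_{l(j')}$, we get $w_{j'}(k_j)=0$. So $M$ is a corner.

$\bullet$ \emph{Necessity.} We take the notation of Basic lemma 2 and put $O_l:=O_{B_l}$. Only (P) remains to be checked. Suppose that $O_{l_0}\subset\{w<\gamma\}$, and let $I:=\{l: O_l\not\subset\{w<\gamma\}\}$, so that $l_0\notin I$. The polyhedron
\[
H:=\{y: w(y)\ge\gamma,\ u_l(y)\ge\gamma_l\text{ for all }l\in I\}
\]
contains $te$ for large $t$ and meets none of $O_1,\dots,O_r$. Thus $H\subset M\subset E$ for a corner $M$ of the form \eqref{eq:corner}. By the linear Farkas lemma we can fix numbers $\alpha_j,\beta_{jl}\ge0$ with
\[
w_j=\alpha_jw+\sum_{l\in I}\beta_{jl}u_l,\qquad c_j\le\alpha_j\gamma+\sum_{l\in I}\beta_{jl}\gamma_l .
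\]
If $w_j\in B_{l'}$ and $\beta_{jl}>0$, then $u_l\in B_{l'}$, so $B_l\subset B_{l'}$ and $l=l'$. In other words,
\begin{equation}\label{eq:beta}
w_j\in B_{l'}\quad\Longrightarrow\quad\beta_{jl}=0\ \text{ for all }l\in I\setminus\{l'\}.
\end{equation}
We also use fact (F2) of Appendix \ref{app:B}: for each $a\in O_l$ there is $j$ with $w_j\in B_l$ and $w_j(a)<c_j$.

In particular, some $w_{j_0}$ belongs to $B_{l_0}$. By \eqref{eq:beta}, all $\beta_{j_0l}$ vanish. Therefore $k:=k_{j_0}$ satisfies $\alpha_{j_0}w(k)=1$, and $w(k)>0$.

Let $l\in I$. Choose $a\in O_l$ with $w(a)\ge\gamma$, and then $j$ with $w_j\in B_l$ and $w_j(a)<c_j$. If $\beta_{jl}$ were zero, \eqref{eq:beta} would give $w_j(a)=\alpha_jw(a)\ge\alpha_j\gamma\ge c_j$. So $\beta_{jl}>0$, and in particular $j\ne j_0$. It follows that $0=w_j(k)\ge\beta_{jl}u_l(k)\ge0$. By \eqref{eq:perp}, $k\in B_l^\perp$, whence $O_l+\RR k=O_l$.
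\end{proof}

\begin{remark}
Property (P) cannot be omitted. For $K=\RR^2_+$, let $D=\{y_1>0\}\cup\{y_1+y_2>0\}$. The only minimal decisive face is $\{1\}$, and $O_{\{1\}}=\{y_1<0\}\ne O$. So this union of two half-planes is not admissible.
\end{remark}

\section{Vector Inequalities: Exact and Approximate Vector Farkas Lemmas}

\subsection{Exact Vector Farkas Lemmas}

The statements $(\alpha)$ and $(\beta_i)$ make sense whether or not $D$ is open. The next result shows that we lost no valid Farkas lemma by assuming openness.

\begin{theorem}[Characterization of stable vector Farkas lemmas]\label{thm:farkas}
Let $D$ be any upper set with $\emptyset\ne D\ne Y$, let $E:=Y\setminus(-D)$, and let $i\in\{1,2,3\}$. The equivalence $(\alpha)\Leftrightarrow(\beta_i)$ holds for all $i$-regular triples and all $(L,y)\in\LL(X,Y)\times Y$ if and only if $D$ is open and admissible.
\end{theorem}

\begin{proof}
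Sufficiency follows from Theorem \ref{thm:general} and Lemma \ref{lem:member}. Conversely, since $(\beta_i)\Rightarrow(\beta_1)$, the equivalence implies (LF). By Basic lemma 1, each nonempty convex subset of $E$ lies in a corner contained in $E$. For $a\in\cl E$, apply this to the convex set $a+\inte K\subset E$. Corners are closed, so $a\in E$. Thus $D$ is open and admissible.
\end{proof}

\subsection{Inequalities That Count Objectives}

Let $(Y,K)=(\RR^m,\RR^m_+)$ and $(Z,S)=(\RR^p,\RR^p_+)$ with $p\ge1$. Denote by $\nu(y)$ the number of negative coordinates of $y$. For $0\le q\le m-1$, the rule ``more than $q$ objectives improve'' corresponds to $E=\{\nu\le q\}$. The values $q=m-1$ and $q=0$ give the two classical theories. Corollary \ref{cor:sym} will show that no other value is admissible. Here we measure how far the Farkas lemma is from being true.

Let $\kappa(m,p,q)$ be the least integer $q'$ with the following property. For every $1$-regular triple with $\nu(F(x))\le q$ on $A\cap\dom F$, there is a nonnegative $m\times p$ matrix $T$ such that
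\[
\nu\big(F(x)+TG(x)\big)\le q'\qquad\text{for all }x\in C':=C\cap\dom F\cap\dom G .
\]

\begin{theorem}[Approximate vector Farkas lemma]\label{thm:count}
For $p\ge1$ and $0\le q\le m-1$,
\[
\frac{1}{2(p+1)}\,(qm^p)^{1/(p+1)}\ \le\ \kappa(m,p,q)\ \le\ 4(p+1)\,(qm^p)^{1/(p+1)} .
\]
The lower bound holds already for affine $F$ and $G$ on a simplex $C$, even if the entries of $T$ may have any sign.
\end{theorem}

We use two results of combinatorial convexity.
\begin{itemize}
\item[(T3)] (Optimal fractional Helly theorem \cite{Eck85,Kalai84}.) Consider a list of $n\ge p+1$ convex sets in $\RR^p$. If at most $\delta\binom{n}{p+1}$ of its sublists of length $p+1$ have empty intersection, where $0\le\delta\le1$, then some point lies in at least $(1-\delta^{1/(p+1)})n$ of the sets.
\item[(T4)] (Centerpoint theorem; see \cite[Section 1.4]{Mat02}.) For every finitely supported probability $\sigma$ on $\RR^p$ there is a point such that each closed half-space containing it has measure at least $1/(p+1)$.
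\end{itemize}
The idea of following a fractional Helly theorem by linear programming duality and a rounding step is due to Alon and Kleitman \cite{AK92}.

\begin{proof}[Proof of Theorem \ref{thm:count}]
Steps 1--3 give the upper bound. Fix a triple as in the definition of $\kappa$, and put $b:=4(qm^p)^{1/(p+1)}$. For $j=1,\dots,m$ and $x\in C'$, let
\[
N_j(x):=\{\lambda\in\RR^p: F_j(x)+\langle\lambda,G(x)\rangle<0\},\qquad P_j(x):=\RR^p_+\setminus\big(N_j(x_1)\cup N_j(x)\big).
\]
The sets $P_j(x)$ are convex. All coordinates of $G(x_1)$ are negative, so these sets lie in one cube $\Pi=[0,\rho]^p$.

$\bullet$ \emph{Step 1. For any $\xi_0,\dots,\xi_p\in C'$, at most $4^{p+1}q$ indices $j$ satisfy $\bigcap_{l=0}^pP_j(\xi_l)=\emptyset$.} Put $\xi_{p+1}:=x_1$ and
\[
\Theta:=\Big\{\theta\in\RR_+^{p+2}: \sum_{l=0}^{p+1}\theta_l=1,\ \sum_{l=0}^{p+1}\theta_lG(\xi_l)\le0\Big\}.
\]
This polytope does not depend on $j$. It is given by $2p+2$ inequalities in an affine space of dimension $p+1$, so it has at most $\binom{2p+2}{p+1}\le4^{p+1}$ vertices. If the intersection is empty for the index $j$, the linear Farkas lemma gives $\theta\in\Theta$ with $\sum_l\theta_lF_j(\xi_l)<0$, and $\theta$ may be taken to be a vertex. By convexity, $x_\theta:=\sum_l\theta_l\xi_l$ lies in $A\cap\dom F$ and $F_j(x_\theta)<0$. Each vertex therefore serves at most $q$ indices.

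$\bullet$ \emph{Step 2. For each probability $\mu$ on a finite set $X_0\subset C'$, there are $\lambda_1,\dots,\lambda_m\in\Pi$ with $\sum_j\mu\{x:\lambda_j\in N_j(x)\}\le b$.} Draw $\xi_0,\dots,\xi_p$ independently from $\mu$, and let $\delta_j$ be the probability that $\bigcap_lP_j(\xi_l)=\emptyset$. By Step 1, $\sum_j\delta_j\le4^{p+1}q$.

Apply (T3) to the list in which $P_j(x)$ occurs $\lceil n\mu(\{x\})\rceil$ times, and let $n\to\infty$. The proportion of sublists with empty intersection tends to $\delta_j$. As $X_0$ has only finitely many subsets, we obtain a point $\lambda_j$ with
\[
\mu\{x:\lambda_j\notin P_j(x)\}\le\delta_j^{1/(p+1)} .
\]
If $\delta_j<1$, this point lies in $\Pi$. If $\delta_j=1$, we may take $\lambda_j=0$. By concavity,
\[
\sum_j\mu\{x:\lambda_j\in N_j(x)\}\le\sum_j\delta_j^{1/(p+1)}\le m\,(4^{p+1}q/m)^{1/(p+1)}=b .
\]

$\bullet$ \emph{Step 3. Construction of $T$.} Fix a nonempty finite set $X_0\subset C'$. Consider the game in which one player chooses $x\in X_0$, the other chooses $(\lambda_j)\in\Pi^m$, and the payoff is the number of $j$ with $\lambda_j\in N_j(x)$. Only finitely many payoff columns occur. By Step 2 and the minimax theorem for matrix games, the second player has a finitely supported mixed strategy whose marginals $\sigma_1,\dots,\sigma_m$ satisfy
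\[
\sum_j\sigma_j(N_j(x))\le b\qquad(x\in X_0).
\]
Let the $j$th row $\bar\lambda_j$ of $T$ be a point given by (T4) for $\sigma_j$. It lies in $\Pi$, since it cannot be strictly separated from $\Pi$. If $\bar\lambda_j\in N_j(x)$, then $N_j(x)$ contains a closed half-space containing $\bar\lambda_j$, and so $\sigma_j(N_j(x))\ge1/(p+1)$. Consequently $\nu(F(x)+TG(x))\le(p+1)b$ on $X_0$.

Since $\nu$ is lower semicontinuous, the sets $\{T\in\Pi^m:\nu(F(x)+TG(x))\le(p+1)b\}$, $x\in C'$, are compact. We have just shown that any finitely many of them meet. So all of them have a common element.

$\bullet$ \emph{Step 4. The lower bound.} We may assume $q\ge1$. Let $n:=\lceil(m/q)^{1/(p+1)}\rceil\le2(m/q)^{1/(p+1)}$. Assign to each objective $j$ a label $(a_0(j),\dots,a_p(j))\in\{1,\dots,n\}^{p+1}$, using no label more than $q$ times. Let $C$ be the simplex of nonnegative arrays $x=(x_{l,a})$, $0\le l\le p$, $1\le a\le n$, with total sum $1$. Put $s_l(x):=\sum_ax_{l,a}$, $\eta:=1/(2p+2)$, and
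\[
G_l:=s_l-s_0\quad(1\le l\le p),\qquad r_j(x):=1-\sum_{l=0}^px_{l,a_l(j)},\qquad F_j:=r_j-\sum_{l=1}^pG_l-\eta .
\]
Any vertex of $C$ in row $0$ satisfies $(C_1)$.

Let $x$ be feasible and $F_j(x)<0$. Then $s_0(x)\ge2\eta$, and the nonnegative numbers $r_j(x)$ and $s_0(x)-s_l(x)$, $1\le l\le p$, have sum less than $\eta$. Hence
\[
x_{l,a_l(j)}\ge s_l(x)-r_j(x)>s_0(x)-\eta\ge\eta\qquad(0\le l\le p),
\]
while all other entries are at most $r_j(x)<\eta$. So $x$ determines the label of $j$, and $\nu(F(x))\le q$.

Let $T$ be any $m\times p$ matrix. At the barycenter of the $p+1$ vertices with indices $(l,a_l(j))$ we have $G=0$ and $F_j=-\eta$. The affine function $(F+TG)_j$ is therefore negative at some vertex. There are $m$ objectives and $(p+1)n$ vertices, so some vertex $x$ satisfies
\[
\nu(F(x)+TG(x))\ge\frac{m}{(p+1)n}\ge\frac{(qm^p)^{1/(p+1)}}{2(p+1)} .\qedhere
\]
\end{proof}

\begin{remark}
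For $p=q=1$, no feasible point improves two objectives, and yet every Lagrangian may have a point that improves $\sqrt m/4$ of them. We have not determined the optimal dependence of the constants on $p$.
\end{remark}

\section{Lagrange and Fenchel-Lagrange Duality under General Domination Sets}

Let $D$ be a domination set. For $L\in\LL(X,Y)$, the perturbed problem and its duals are
\begin{align*}
({\rm VP}^L)\qquad&\winf_D\,(F-L)(A\cap\dom F),\\
({\rm VD}_i^L)\qquad&\wsup\ \bigcup_\tau\,\big[-\Phi_i(L;\tau)\big],\qquad i=1,2,3 .
\end{align*}
The index $i=1$ gives the Lagrange dual, and $i=2,3$ give the Fenchel-Lagrange duals. The outer weak supremum is the usual one, taken with respect to $K$. Accordingly, $\wmax({\rm VD}_i^L)$ consists of the elements $v$ of the union for which the union contains no $v'$ with $v<_Kv'$. Here $v<_Kv'$ means $v'-v\in\inte K$, and $-\infty_Y<_Kv'$ for all $v'\in Y$. As in \cite{DL21}, \emph{stable strong duality} for $({\rm VP})$--$({\rm VD}_i)$ means that the value of $({\rm VP}^L)$ equals $\wmax({\rm VD}_i^L)$ for every $L$.

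\begin{theorem}[Domination sets with stable strong duality]\label{thm:duality}
Let $D$ be a domination set and let $i\in\{1,2,3\}$. Stable strong duality for $({\rm VP})$--$({\rm VD}_i)$ holds for all $i$-regular triples if and only if $D$ is admissible. In particular, this property of $D$ does not depend on $i$. If $\dim Y=m<\infty$, it holds if and only if $D$ is a union of at most $m$ convex domination sets satisfying {\rm(P)}.
\end{theorem}

\begin{proof}
By Theorems \ref{thm:general} and \ref{thm:finite}, it suffices to show that, for a given triple, stable strong duality is equivalent to $\epi(F+I_A)^*=\A_i$. For $D=\inte K$ this is \cite[Theorem 6.1]{DL21}. In general, fix $L$ and put
\[
\Gamma:=\{v\in Y:(L,-v)\in\epi(F+I_A)^*\},\qquad\Gamma_\tau:=\{v\in Y:-v\in\Phi_i(L;\tau)+K\}.
\]
These are closed lower sets, and $\Gamma_\tau\subset\Gamma\ne Y$ by Lemma \ref{lem:member} and \eqref{eq:wsup}. If we read $\bd\emptyset$ as $\{-\infty_Y\}$, the primal value is $\bd\Gamma$ and $-\Phi_i(L;\tau)=\bd\Gamma_\tau$. With $N:=\bigcup_\tau\bd\Gamma_\tau$, we must prove that
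\[
\Gamma=\bigcup_\tau\Gamma_\tau\iff\bd\Gamma=\wmax N .
\]
Both sides hold if $\Gamma=\emptyset$, so let $\Gamma\ne\emptyset$.

Suppose the left side holds. A point of $\bd\Gamma$ lies in some $\Gamma_\tau$ and cannot be interior to it. Hence $\bd\Gamma\subset N\subset\Gamma\cup\{-\infty_Y\}$. By \eqref{eq:upper}, $\Gamma-\inte K=\bd\Gamma-\inte K=\inte\Gamma$, and so $\wmax N=\bd\Gamma$. Conversely, the right side implies $\bd\Gamma\subset N$, and then $\Gamma=\bd\Gamma-K\subset\bigcup_\tau\Gamma_\tau$.
\end{proof}

We turn to concrete classes. The first corollary describes three situations in which the classical theories exhaust the possibilities.

\begin{corollary}\label{cor:sym}
Let $D$ be a domination set.
\begin{itemize}
\item[{\rm(i)}] Let $(Y,K)=(\RR^m,\RR^m_+)$, and let $D$ be invariant under permutations of the coordinates. Then $D$ is admissible if and only if it is convex or $D=\{y:\max_jy_j>\gamma\}$ for some $\gamma\in\RR$.
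\item[{\rm(ii)}] Let $Y$ be the space of real symmetric $n\times n$ matrices, let $K$ be the positive semidefinite cone, and let $D$ be invariant under orthogonal conjugation. Then $D$ is admissible if and only if it is convex.
\item[{\rm(iii)}] Let $\dim Y<\infty$, and suppose that $D$ contains no line with direction in $K\setminus(-K)$. Then $D$ is admissible if and only if it is convex.
\end{itemize}
\end{corollary}

\begin{proof}
Convex domination sets are admissible, and for $D=\{\max_jy_j>\gamma\}$ the set $E$ is itself a corner. For the converses, let $D$ be admissible and use Basic lemma 2. Every linear automorphism of $Y$ that maps $K$ and $D$ onto themselves permutes the faces in $\B$ and the corresponding sets $O_B$.

(i) The family $\B$ is a permutation invariant antichain of nonempty sets. It thus consists of all subsets of $\{1,\dots,m\}$ of one size $s$. Since $u_l(\bar k_{l'})=\delta_{ll'}$ and all these vectors are nonnegative, each $B_l$ has an element lying in no other member of $\B$. This forces $s=m$ or $s=1$. If $s=m$, then $r=1$ and $D$ is convex. If $s=1$, then $O_{\{j\}}=\{y_j<-\gamma\}$, where $\gamma$ does not depend on $j$ by symmetry.

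(ii) The nonzero faces of $K^+=K$ correspond to the nonzero subspaces of $\RR^n$. A proper nonzero subspace has an infinite orbit under the orthogonal group. As $\B$ is finite, $\B=\{K\}$ and $r=1$.

(iii) Suppose $r\ge2$. Then $u_1(\bar k_1)=1$ shows that $\bar k_1\notin-K$, and $u_2(\bar k_1)=0$ gives $\bar k_1\in B_2^\perp$ by \eqref{eq:perp}. So $-O_{B_2}\subset D$ contains a line with direction $\bar k_1$, contrary to the assumption.
\end{proof}

Part (i) has a scalar form. It concerns symmetric aggregating functions of the translation-equivariant type studied in \cite{GW90,Weidner16}, which include ordered weighted averages and quantiles.

\begin{corollary}\label{cor:agg}
Let $K=\RR^m_+$. Let $\varphi\colon\RR^m\to\RR$ be symmetric and nondecreasing in each variable, with $\varphi(y+t\one)=\varphi(y)+t$ for all $y$ and $t$. The formula
\[
\inf_{x\in A\cap\dom F}\varphi(F(x))=\max_{T\in\LL_+(S,K)}\ \inf_{x\in C\cap\dom F\cap\dom G}\varphi\big(F(x)+TG(x)\big)
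\]
holds for all $1$-regular triples if and only if $\varphi$ is convex or $\varphi(y)=\min_jy_j+\gamma$ for some $\gamma\in\RR$.
\end{corollary}

\begin{proof}
The function $\varphi$ is $1$-Lipschitz for the maximum norm. Hence $D:=-\{\varphi<0\}$ is a permutation invariant domination set, with $E=\{\varphi\ge0\}$. For each $T$, the inner infimum is at most the left-hand side. The formula therefore says that $(\alpha)\Rightarrow(\beta_1)$ at all pairs $(0,-t\one)$, $t\in\RR$. Since $F$ may be replaced by $F-L+y$, Theorem \ref{thm:farkas} shows that it holds for all $1$-regular triples exactly when $D$ is admissible.

Finally, $\varphi(y)=\inf\{t: y-t\one\in O\}$. So $D$ is convex if and only if $\varphi$ is, and $D=\{\max_jy_j>\gamma\}$ if and only if $\varphi=\min_jy_j+\gamma$. Apply Corollary \ref{cor:sym}(i).
\end{proof}

When symmetry is dropped, further duality theories appear. A \emph{branch} of a rooted forest is the vertex set of a path from a root to a leaf.

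\begin{corollary}[Rules given by coalitions]\label{cor:forest}
Let $(Y,K)=(\RR^m,\RR^m_+)$. Let $\W$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, none of which contains another, and let
\[
D:=\bigcup_{B\in\W}\{y: y_j>0\text{ for all }j\in B\}.
\]
Then $D$ is admissible if and only if $\W$ is the family of branches of a rooted forest whose vertices belong to $\{1,\dots,m\}$.
\end{corollary}

\begin{proof}
For a set $B$ of objectives, $y+B^\perp\subset O$ holds exactly when $\{j\in B: y_j<0\}$ contains a member of $\W$. Hence $\B=\W$, and $O_B=\{y: y_j<0,\ j\in B\}$ for $B\in\W$. By Theorem \ref{thm:finite}, $D$ is admissible if and only if this particular family satisfies (P).

For $w\in\RR^m_+\setminus\{0\}$ and $B\in\W$, the half-space $\{w<\gamma\}$ contains $O_B$ exactly when $\gamma\ge0$ and $\supp w\subset B$. Also $O_B+\RR k=O_B$ exactly when $k$ vanishes on $B$. So (P) says that each nonempty subset $I$ of a member of $\W$ has an element $j$ such that all members containing $j$ contain $I$. Put $\W_j:=\{B\in\W: j\in B\}$. The condition is that $\{\W_j: j\in I\}$ has a least element for every such $I$. Equivalently, any two of the sets $\W_j$ that meet are nested.

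The branches of a rooted forest have this property. Conversely, suppose that it holds. On the union of $\W$, call $j$ an ancestor of $j'$ if $\W_j\supsetneq\W_{j'}$, or if $\W_j=\W_{j'}$ and $j<j'$. This is a strict partial order in which the ancestors of each element form a chain, so it defines a rooted forest. Its chains are exactly the subsets of members of $\W$. Its branches, being the maximal chains, are the members of $\W$.
\end{proof}

\begin{remark}
A single path through all objectives gives weak efficiency, and $m$ isolated vertices give ideal minimization. The tree with branches $\{1,2\}$ and $\{1,3\}$ gives the rule ``the first objective and at least one other improve''. Neither $D$ nor its complement is convex in this case, and yet all three dual problems enjoy stable strong duality under the regularity conditions of \cite{DL21}. Adding the coalition $\{2,3\}$ produces the majority rule on three objectives, for which each of them fails on some regular convex problem.
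\end{remark}

\appendix

\section{Proof of Basic Lemma 1 (Lemma \ref{lem:basic1})}\label{app:A}

Let $M$ be a maximal convex subset of $E$. It is nonempty, and $M+K=M$ by maximality. Call a convex set $R\subset Y\times Z$ a \emph{test set} if
\begin{itemize}
\item[(a)] $M\times\{0\}\subset R$;
\item[(b)] $y\in M$ whenever $(y,z)\in R$ and $z\in-S$;
\item[(c)] $z\in-\inte S$ for some $(y,z)\in R$.
\end{itemize}
For such $R$, apply (LF) with $X=Y\times Z$, $C=R$, and with the two projections as $F$ and $G$. We get $T\in\LL_+(S,K)$ for which $\{y+Tz:(y,z)\in R\}$ is a convex subset of $E$. It contains $M$ by (a), so by maximality
\begin{equation}\label{eq:test}
y+Tz\in M\qquad\text{for all }(y,z)\in R .
\end{equation}
We use three test sets.

$\bullet$ \emph{Step 1. $M$ is a translate of a convex cone.} Let $(Z,S)=(\RR,\RR_+)$, fix $y_0\in M$, and put
\[
R:=\{(y_0+s(y-y_0),\,s-1): y\in M,\ s\ge0\}.
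\]
This is a translate of the convex cone generated by $(M-y_0)\times\{1\}$. Conditions (a), (b) and (c) correspond to $s=1$, $s\le1$ and $s=0$. With $v:=y_0-T(1)$, relation \eqref{eq:test} reads $v+s(y-v)\in M$ for all $y\in M$ and $s\ge0$. Hence $P:=M-v$ is a convex cone containing $0$. Moreover $K\subset P\ne Y$.

$\bullet$ \emph{Step 2. $P$ induces an order complete lattice.} This step is a variant of the converse to the Hahn--Banach theorem in \cite{BS67,EN78,Ioffe81,To71}. Write $y\le_Py'$ for $y'-y\in P$. Let $U,U'\subset Y$ be nonempty, with $u\le_Pu'$ for all $u\in U$ and $u'\in U'$. We claim that some element lies between $U$ and $U'$.

After a translation of both sets, we may assume $0\in U'$. Again take $(Z,S)=(\RR,\RR_+)$, and let
\[
R:=\{(v+h+s'u'-su,\ s'-s): h\in P,\ u\in\co U,\ u'\in\co U',\ s,s'\ge0\}.
\]
This is a translate of a convex cone, and it satisfies (a) and (c). If $s'\le s$, then
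\[
s'u'-su=s'(u'-u)+(s-s')(0-u)\in P,
\]
which gives (b). By \eqref{eq:test}, $u\le_P-T(1)\le_Pu'$ for all $u\in U$ and $u'\in U'$. The claim is proved.

Let $V:=Y/(P\cap(-P))$, ordered by the image of $P$, and let $Q\colon Y\to V$ be the quotient map. Taking for $U'$ the set of all upper bounds of $U$, we see that each nonempty subset of $V$ that is bounded above has a supremum. Since $e\in\inte K$ and $K\subset P$, the element $Qe$ is an order unit, so finite sets are bounded above. Thus $V$ is a nonzero order complete vector lattice with an order unit. By (T2) we identify it with $\CC(\Omega)$, where $Qe=\one$.

The operator $Q$ is positive. It is continuous because $|Qy|\le\one$ on the neighborhood $(e-K)\cap(K-e)$ of $0$. Finally, $M=\{y: Qy\ge Qv\}$.

$\bullet$ \emph{Step 3. $Q$ has a positive right inverse.} Take $(Z,S)=(V,V_+)$ and
\[
R:=\{(v+y,z): Qy+z\ge0\}.
\]
Conditions (a) and (b) are immediate, and $(v+e,-\one)\in R$ gives (c). Let $J\in\LL_+(V_+,K)$ be the operator in \eqref{eq:test}. Given $z\in V$, choose $y$ with $Qy=-z$. Then \eqref{eq:test} yields $QJz\ge z$. The same holds for $-z$, so $QJ={\rm id}_V$, and $M$ is a corner.

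If $\dim Y=m<\infty$, then $(V,V_+)=(\RR^p,\RR^p_+)$ with $1\le p\le m$. This proves the last assertion of the lemma. \qed

\section{Proof of Basic Lemma 2 (Lemma \ref{lem:basic2})}\label{app:B}

For $a\in Y$, define the nonempty sets
\[
E_a:=\{k\in K: a+k\in E\},\qquad H_a:=(m+1)\co E_a\subset K .
\]
By Carath\'eodory's theorem, an element of $H_a$ has the form $(m+1)\sum_{l=0}^m\theta_lh_l$, a multiple of a convex combination of points $h_l\in E_a$. Some $\theta_l$ is at least $1/(m+1)$, and then the element lies in $h_l+K$. Therefore
\begin{equation}\label{eq:Ha}
a+H_a\ \text{ is a convex subset of }E .
\end{equation}

$\bullet$ \emph{Step 1. Four facts about corners.} Let $M\subset E$ be any corner, written as in \eqref{eq:corner}. We say that the index $j$ \emph{cuts} a point $a$ if $w_j(a)<c_j$.

\medskip\noindent
(F1) \emph{If $w_{j'}\in B(w_j)$, then $j'=j$.}

Indeed, $tw_j-w_{j'}\in K^+$ for some $t>0$. Evaluating at $k_{j'}$ gives $t\delta_{jj'}\ge1$.

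\medskip\noindent
(F2) \emph{If $B$ is a face and $a\in O_B$, then some $j$ with $w_j\in B$ cuts $a$.}

The set $a+B^\perp$ misses $M$. So the system $w_j(h)\ge c_j-w_j(a)$, $j=1,\dots,s$, has no solution $h\in B^\perp$. The linear Farkas lemma gives $\theta_j\ge0$ such that $\sum_j\theta_jw_j$ vanishes on $B^\perp$ and $\sum_j\theta_j(c_j-w_j(a))>0$. The first sum lies in $K^+\cap\lin B=B$, so $w_j\in B$ whenever $\theta_j>0$. One of these indices cuts $a$.

\medskip\noindent
(F3) \emph{If $a+tH_a\subset M$ for some $t>0$ and $j$ cuts $a$, then $a\in O_{B(w_j)}$ and $B(w_j)\in\B$.}

The inclusion gives
\begin{equation}\label{eq:delta}
w_j(k)\ge\delta:=\frac{c_j-w_j(a)}{t(m+1)}>0\qquad\text{for all }k\in E_a .
\end{equation}
The function $\rho(h):=\inf\{w_j(k): k\in K\cap(h+K)\}$ is finite and sublinear on $Y$. It vanishes on $-K$ and is at most $w_j$ on $K$. Hence every linear functional $u\le\rho$ satisfies $u\in K^+$ and $w_j-u\in K^+$, and so belongs to $B(w_j)$. Since $\rho$ is the maximum of its linear minorants, $\rho=0$ on $B(w_j)^\perp$.

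Fix $\varepsilon>0$ with $\varepsilon w_j(e)<\delta$, and let $h\in B(w_j)^\perp$. As $\rho(h)=0$, there is $k\in K\cap(h+K)$ with $w_j(\varepsilon e+k)<\delta$. By \eqref{eq:delta}, $a+\varepsilon e+k\in O$, and therefore $a+\varepsilon e+h\in O$. Now \eqref{eq:OB} shows that $a\in O_{B(w_j)}$. In particular, $B(w_j)$ is decisive.

If $B\subset B(w_j)$ is a decisive face, it contains some $w_{j'}$ by (F2). Then $j'=j$ by (F1), so $B=B(w_j)$. Thus $B(w_j)\in\B$.

\medskip\noindent
(F4) \emph{If $a+tH_a\subset M$ for some $t>0$, $B\in\B$ and $a\in O_B$, then there is $j$ with $B(w_j)=B$ that cuts every point of $O_B$.}

By (F2), some $j$ with $w_j\in B$ cuts $a$. By (F3), the face $B(w_j)\subset B$ is decisive, so it equals $B$. By (F1), no other $w_{j'}$ lies in $B$. Hence (F2) shows that $j$ cuts every point of $O_B$.

\medskip
$\bullet$ \emph{Step 2. The sets $O_B$, $B\in\B$, cover $O$.} Let $a\in O$. By \eqref{eq:Ha} and admissibility, $a+H_a\subset M\subset E$ for some corner $M$. Since $a\notin M$, some index cuts $a$, and (F3) applies. In particular $\B\ne\emptyset$.

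$\bullet$ \emph{Step 3. Finiteness and assertion} (ii). Let $B_1,\dots,B_r$ be distinct members of $\B$. For large $t$, the point $a=-te$ lies in each of the nonempty lower sets $O_{B_l}$. Choose a corner $M$ with $a+H_a\subset M\subset E$. By (F4), for each $l$ there is an index $j(l)$ with $B(w_{j(l)})=B_l$ that cuts every point of $O_{B_l}$. These indices are distinct, so $r\le s\le m$. Thus $\B$ has at most $m$ members. Applying the argument to all of them, we obtain (ii) with
\[
(u_l,\gamma_l,\bar k_l):=(w_{j(l)},c_{j(l)},k_{j(l)}).
\]

$\bullet$ \emph{Step 4. Each $O_B$, $B\in\B$, is convex.} Suppose that $b,b'\in O_B$ and that a point $d$ of the segment $[b,b']$ is not in $O_B$. Choose $\varepsilon>0$ with $b+2\varepsilon e\in O_B$ and $b'+2\varepsilon e\in O_B$. By \eqref{eq:OB}, there is $h\in B^\perp$ with $d+\varepsilon e+h\in E$. Then
\[
\hat d:=d+2\varepsilon e+h\in\inte E .
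\]
Pick $a\in(b-K)\cap(\hat d-K)$, so that $a\in O_B$. Pick $\theta_0\in(0,1)$ such that $(1-\theta)\hat d+\theta a\in E$ for $0\le\theta\le\theta_0$. Let
\[
H:=\co\big(\{\hat d\}\cup(a+\theta_0^{-1}H_a)\big).
\]
A point of $H$ has the form $(1-\theta)\hat d+\theta a+(\theta/\theta_0)k$ with $\theta\in[0,1]$ and $k\in H_a$. If $\theta\le\theta_0$, it lies in $E+K=E$. If $\theta\ge\theta_0$, it lies in $a+k+K$, which is contained in $E$ by \eqref{eq:Ha}. Hence $H\subset M\subset E$ for some corner $M$.

By (F4), some $j$ with $w_j\in B$ cuts every point of $O_B$. It cuts $b+2\varepsilon e$ and $b'+2\varepsilon e$, and therefore $d+2\varepsilon e$. Since $w_j(h)=0$, it also cuts $\hat d$. This contradicts $\hat d\in M$ and completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AB85} Aliprantis~CD, Burkinshaw~O. Positive operators. Orlando: Academic Press; 1985

\bibitem{AK92} Alon~N, Kleitman~DJ. Piercing convex sets and the Hadwiger--Debrunner $(p,q)$-problem. Adv Math. 1992;96:103-112

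\bibitem{BS67} Bonnice~WE, Silverman~RJ. The Hahn-Banach extension and the least upper bound properties are equivalent. Proc Amer Math Soc. 1967;18:843-849

\bibitem{BGW09} Bo\c{t}~RI, Grad~SM, Wanka~G. Duality in vector optimization. Berlin: Springer; 2009

\bibitem{Chan06} Chan~CY, Jagadish~HV, Tan~KL, Tung~AKH, Zhang~Z. Finding $k$-dominant skylines in high dimensional space. In: Proc ACM SIGMOD; 2006. p.~503-514

\bibitem{DGLL19} Dinh~N, Goberna~MA, Long~DH, L\'opez~MA. New Farkas-type results for vector-valued functions: a non-abstract approach. J Optim Theory Appl. 2019;182:4-29

\bibitem{DGLM17} Dinh~N, Goberna~MA, L\'opez~MA, Mo~TH. Farkas-type results for vector-valued functions with applications. J Optim Theory Appl. 2017;173:357-390

\bibitem{DL21} Dinh~N, Long~DH. New representations of epigraphs of conjugate mappings and Lagrange, Fenchel-Lagrange duality for vector optimization problems. arXiv:2105.13299; 2021

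\bibitem{DL21b} Dinh~N, Long~DH. A perturbation approach to vector optimization problems: Lagrange and Fenchel-Lagrange duality. arXiv:2105.14312; 2021

\bibitem{Eck85} Eckhoff~J. An upper-bound theorem for families of convex sets. Geom Dedicata. 1985;19:217-227

\bibitem{EN78} Elster~KH, Nehse~R. Necessary and sufficient conditions for the order-completeness of partially ordered vector spaces. Math Nachr. 1978;81:301-311

\bibitem{GM26} Garc\'{\i}a-Casta\~no~F, Melguizo-Padial~M\'A. Process-based Lagrange multipliers for nonconvex set-valued optimization. arXiv:2602.06186; 2026

\bibitem{GW90} Gerth~C, Weidner~P. Nonconvex separation theorems and some applications in vector optimization. J Optim Theory Appl. 1990;67:297-320

\bibitem{GJN12} Guti\'errez~C, Jim\'enez~B, Novo~V. Improvement sets and vector optimization. European J Oper Res. 2012;223:304-311

\bibitem{HLRT} Hern\'andez~E, L\"ohne~A, Rodr\'{\i}guez-Mar\'{\i}n~L, Tammer~C. Lagrange duality, stability and subdifferentials in vector optimization. arXiv:1211.0419; 2012

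\bibitem{Ioffe81} Ioffe~AD. A new proof of the equivalence of the Hahn-Banach extension and the least upper bound properties. Proc Amer Math Soc. 1981;82:385-389

\bibitem{Kalai84} Kalai~G. Intersection patterns of convex sets. Israel J Math. 1984;48:161-174

\bibitem{Mat02} Matou\v{s}ek~J. Lectures on discrete geometry. New York: Springer; 2002

\bibitem{MN91} Meyer-Nieberg~P. Banach lattices. Berlin: Springer; 1991

\bibitem{Rock70} Rockafellar~RT. Convex analysis. Princeton: Princeton University Press; 1970

\bibitem{Tanino92} Tanino~T. Conjugate duality in vector optimization. J Math Anal Appl. 1992;167:84-97

\bibitem{Thier91} Thierfelder~J. Separation theorems for sets in product spaces and equivalent assertions. Kybernetika. 1991;27(6)

\bibitem{To71} To~TO. The equivalence of the least upper bound property and the Hahn-Banach extension property in ordered linear spaces. Proc Amer Math Soc. 1971;30:287-295

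\bibitem{Weidner16} Weidner~P. Functions with uniform sublevel sets and scalarization in linear spaces. arXiv:1608.04091; 2016

\bibitem{Yu74} Yu~PL. Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives. J Optim Theory Appl. 1974;14:319-377

\bibitem{ZYP13} Zhao~KQ, Yang~XM, Peng~JW. Weak $E$-optimal solution in vector optimization. Taiwanese J Math. 2013;17:1287-1302

\bibitem{Zowe75} Zowe~J. A duality theorem for a convex programming problem in order complete vector lattices. J Math Anal Appl. 1975;50:273-287

\end{thebibliography}
\end{document}
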